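# A SHORT PROOF OF THE LUC–MALIVERT MULTIPLIER RULE

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the multiplier rule of Luc and Malivert for set-valued optimisation problems in which the ordering cones have nonempty interior and the equality constraint is a map between Banach spaces with surjective derivative. Two hypotheses that the original proof uses are made explicit: the equality constraint is strictly differentiable, and convexity is required of the joint derivative of all the data. Examples show that the rule is false if either is left as printed. Under invexity and a constraint qualification, the rule gives global optimality and an exact Wolfe dual.

## 1. INTRODUCTION

Let $f$ be a differentiable real function on a Banach space. Suppose that $x_0$ minimises $f$ on the zero set of a $C^1$ map $P$ into another Banach space, and that $P'(x_0)$ is onto. Lyusternik's form of the Lagrange rule [11] provides a continuous linear functional $\nu$ with
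$$f'(x_0)+\nu\circ P'(x_0)=0.$$

Rules for set-valued data have been obtained by Corley [4], Luc and Malivert [10], Götz and Jahn [6], Isac and Khan [8] and others. Bachir and Lyu [2] treat Dini derivatives of Lipschitz real functions when $\ker P'(x_0)$ is complemented. The most substantial result of [10], which we take as its main theorem, is Theorem 5.8. It allows a set-valued objective, a set-valued cone constraint and an infinite-dimensional equality constraint. The only earlier proof known to us is the original one. That proof passes through a product formula for derivatives, a lower semicontinuity theorem for the Dini derivative, a net argument based on Lyusternik's theorem, and a study of an auxiliary open set and its closure.

Our purpose is to replace these preparations by one inclusion, obtained by testing the definition of the derivative on a single neighbourhood. The inclusion supplies both things needed for separation: disjointness and an interior point. We also prove the Lyusternik step, so that the proof quotes only the open mapping theorem and the separation theorem. The overall scheme of linearising and separating is classical [5, 9]. The iteration is that of Lyusternik [11] and Graves [7], and a test neighbourhood of the same kind occurs in the proof of [10, Proposition 2.2].

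Section 2 contains the inclusion and the iteration. Section 3 proves the rule and shows why its printed hypotheses must be corrected. Sections 4 and 5 recover the other theorems of [10], with the exception of the weak duality assertion in Theorem 6.4, which is false. They are not needed for the main proof.

## 2. DERIVATIVES OF SET-VALUED MAPS

Let $X,E,E_1$ be real topological vector spaces. Let $C\subset E$ and $K\subset E_1$ be convex cones containing zero and having nonempty interior. Write $C',K'$ for the cones of continuous linear functionals that are nonnegative on them. Given set-valued maps $F$ from $X$ to $E$ and $G$ from $X$ to $E_1$, and a point $h_0=(y_0,z_0)\in F(x_0)\times G(x_0)$, put
$$M=C\times K,\qquad M^\circ=\operatorname{int}C\times\operatorname{int}K,\qquad H(x)=(F(x)\times G(x))+M.$$
Recall that $M+M^\circ\subset M^\circ$ and that $M$ lies in the closure of $M^\circ$. Consider the quotients
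$$\Delta(t,u')=\frac{H(x_0+tu')-h_0}{t},\qquad t>0.$$

The *lower Dini derivative* [12] of $H$ at $(x_0,h_0)$ in the direction $u$ is denoted by $A(u)$. It consists of the points each of whose neighbourhoods meets $\Delta(t,u')$ for *all* $(t,u')$ sufficiently near $(0^+,u)$. The *contingent derivative* $DH(u)$ is defined in the same way, with "for *some* $(t,u')$ arbitrarily near $(0^+,u)$". We write $D_{\rm low}$ and $D$ for these derivatives of other maps, omitting the base point. The definition gives
$$A(\lambda u)=\lambda A(u)\quad(\lambda>0),\qquad D_{\rm low}(F,G)(u)+M\subset A(u)=A(u)+M,$$
and likewise for contingent derivatives.

**LEMMA 2.1.** *If $b\in A(u)+M^\circ$, then*
$$h_0+tb\in H(x_0+tu')+M^\circ\tag{2.1}$$
*for all $(t,u')$ sufficiently near $(0^+,u)$. If $b\in DH(u)+M^\circ$, then (2.1) holds for some $(t,u')$ arbitrarily near $(0^+,u)$.*

**PROOF:** The open set $b-M^\circ$ contains a point of the derivative. Hence it meets $\Delta(t,u')$ for the stated pairs, and this is (2.1). □

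We shall use two standard facts [13, Chapters 2 and 3].

* *Open mapping.* A continuous linear surjection $T$ between Banach spaces is open. In particular, there is $\kappa>0$ such that every $r$ equals $Td$ for some $d$ with $\|d\|\le\kappa\|r\|$.
* *Separation.* If $B_1,B_2$ are disjoint nonempty convex sets in a topological vector space and one of them has an interior point, then some nonzero continuous linear functional $\varphi$ satisfies $\inf\varphi(B_1)\ge\sup\varphi(B_2)$.

A map $P$ between Banach spaces is *strictly differentiable* at $x_0$, with derivative the continuous linear map $T$, if
$$\|P(x')-P(x)-T(x'-x)\|=o(\|x'-x\|)\quad\text{as }x,x'\to x_0 .$$
Every $C^1$ map has this property.

**LEMMA 2.2.** (Lyusternik) *Let $P$ be such a map, with $P(x_0)=0$ and $T$ onto. If $Tu=0$, then for small $t>0$ there are vectors $u_t$ with $P(x_0+tu_t)=0$ and $u_t\to u$ as $t\to0^+$.*

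**PROOF:** Choose a closed ball $V$ about $x_0$ on which the remainder above is at most $\|x'-x\|/(2\kappa)$. Put $x_1=x_0+tu$ and $\varepsilon=\|P(x_1)\|=o(t)$. For small $t$, the closed ball $W$ of radius $2\kappa\varepsilon$ about $x_1$ lies in $V$. Define
$$x_{n+1}=x_n-d_n,\qquad\text{where } Td_n=P(x_n),\quad\|d_n\|\le\kappa\|P(x_n)\|.$$
If $\|P(x_j)\|\le2^{1-j}\varepsilon$ for $1\le j\le n$, then $x_1,\dots,x_{n+1}\in W$, and
$$\|P(x_{n+1})\|=\|P(x_{n+1})-P(x_n)-T(x_{n+1}-x_n)\|\le\frac{\|d_n\|}{2\kappa}\le2^{-n}\varepsilon .$$
By induction the bound holds for all $n$. Thus $x_n$ converges to some $x\in W$, and $P(x)=0$ because $P$ is continuous on $V$. Take $u_t=(x-x_0)/t$. Then $\|u_t-u\|\le2\kappa\varepsilon/t\to0$. □

## 3. OPTIMALITY CONDITIONS WITH AN EQUALITY CONSTRAINT

In this section $X$ and $E_2$ are Banach spaces and $P$ is a map from $X$ to $E_2$. The problem is
$$\text{(CP)}\qquad\min F(x)\quad\text{subject to}\quad G(x)\cap-K\ne\emptyset,\quad P(x)=0.$$
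A triple $(x_0,y_0,z_0)$ is *feasible* if $y_0\in F(x_0)$, $z_0\in G(x_0)\cap-K$ and $P(x_0)=0$. It is a *local weak minimiser* if, in addition, $F(x)$ misses $y_0-\operatorname{int}C$ for all $x$ near $x_0$ that satisfy the constraints. It is a *global* one if this holds for all $x$ satisfying the constraints. With $T=P'(x_0)$, set
$$S=\{(v,w,Tu):u\in X,\ (v,w)\in A(u)\}.$$
Since $P(x_0+tu')/t\to Tu$ as $(t,u')\to(0^+,u)$, this is the set $D_{\rm low}(F+C,G+K,P)(X)$ of [10]. Adding $M\times\{0\}$ does not change it.

**THEOREM 3.1.** *Let $(x_0,y_0,z_0)$ be a local weak minimiser of (CP), and let $P$ be strictly differentiable at $x_0$ with surjective derivative $T$.*

(i) *For every convex set $B\subset A(\ker T)$ there is a nonzero $(\xi,\zeta)\in C'\times K'$ such that*
$$\xi(v)+\zeta(w+z_0)\ge0\quad\text{for all }(v,w)\in B.$$

(ii) *If $S$ is convex, there is a nonzero $(\xi,\zeta,\nu)\in C'\times K'\times E_2^*$ such that $\zeta(z_0)=0$ and*
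$$\xi(v)+\zeta(w)+\nu(r)\ge0\quad\text{for all }(v,w,r)\in S.$$

(iii) *If, moreover, $S$ contains a point $(v,w,0)$ with $w\in-\operatorname{int}K$, then $\xi\neq0$ in* (ii).

Part (i) with $B=D_{\rm low}(F,G)(u)+M$ is the first assertion of [10, Theorem 5.8], and parts (ii) and (iii) are the other two. Part (i) with $B$ a single point is [10, Theorem 5.7].

**PROOF:** We draw two consequences from (2.1). The first is
$$(0,-z_0)\notin A(\ker T)+M^\circ.\tag{3.1}$$
Otherwise apply (2.1) with $b=(0,-z_0)$ and the vectors $u'=u_t$ of Lemma 2.2. For small $t$, the point $x=x_0+tu_t$ satisfies $P(x)=0$ and
$$(y_0,(1-t)z_0)\in H(x)+M^\circ.$$
So $G(x)$ meets $-K$ and $F(x)$ meets $y_0-\operatorname{int}C$. As $x\to x_0$, this contradicts local weak minimality.

The second is
$$S+(M^\circ\times\{0\})\subset\operatorname{int}S.\tag{3.2}$$
Let $a\in A(u)$, $m\in M^\circ$ and $b=a+m/2$. By (2.1), $b\in\Delta(t,u')$ for all small $t$ and all $u'$ in an open neighbourhood $U$ of $u$. Hence $b\in A(u')$ for every $u'\in U$. The open set $(b+M^\circ)\times T(U)$ therefore lies in $S$, and it contains $(a+m,Tu)$.

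It remains to separate. If $B$ or $S$ is empty, any nonzero $\xi\in C'$ serves, with the other multipliers zero. Such a $\xi$ exists because minimality forces $0\notin\operatorname{int}C$. So assume that they are nonempty.

(i) By (3.1), $B+(0,z_0)$ misses the open convex set $-M^\circ$. Let $(\xi,\zeta)$ separate them. Being bounded above on $-M^\circ$, which is invariant under positive scaling, this functional has supremum $0$ there. Hence it is nonnegative on $M$ and on $B+(0,z_0)$.

(ii) The convex set $S+(0,z_0,0)$ misses $-M^\circ\times\{0\}$ by (3.1), and has an interior point by (3.2). As in (i), separation gives a nonzero $\varphi=(\xi,\zeta,\nu)$ with $\xi\in C'$, $\zeta\in K'$ and
$$\varphi(s)+\zeta(z_0)\ge0\quad\text{for all }s\in S.$$
Replace $s$ by $\lambda s$. Letting $\lambda\to\infty$ gives $\varphi(s)\ge0$, and letting $\lambda\to0$ gives $\zeta(z_0)\ge0$. Since $z_0\in-K$, we get $\zeta(z_0)=0$.

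(iii) Take $e\in\operatorname{int}C$. Then $(e,-w)\in M^\circ$, so $(v+e,0,0)\in\operatorname{int}S$ by (3.2). A nonzero linear functional that is nonnegative on $S$ is positive on $\operatorname{int}S$. Thus $\xi(v+e)>0$. □

The printed statement of [10, Theorem 5.8] differs from ours in two hypotheses, and each difference makes it false. In both examples below, $E=E_1=\mathbb R$, $C=K=\mathbb R_+$ and $G\equiv-1$, so that $\zeta(z_0)=0$ forces $\zeta=0$.

**REMARK 3.2.** The statement in [10] assumes only that $A(X)$ is convex, whereas its proof uses the convexity of $S$. Take $X=E_2=\mathbb R$, $F(x)=-|x|$ and $P(x)=x$. The only feasible point is $0$, and $A(X)=\mathbb R\times\mathbb R_+$ is convex. But $S$ contains $(-1,0,\pm1)$, so the inequality in (ii) forces $\xi=\nu=0$.

**REMARK 3.3.** The text of [10] asks only that $P$ have a surjective Fréchet derivative, and then invokes Lyusternik's theorem, which needs more. By a theorem of Bessaga [3] (see [1, Theorem B.1]), there is a diffeomorphism $\Phi$ of $\ell^2$ onto $\ell^2\setminus\{0\}$ that is the identity outside the unit ball. On $X=\mathbb R\times\ell^2$ define
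$$F(s,x)=s,\qquad P(s,x)=s^2\Phi(x/s^2)\quad(s\neq0),\qquad P(0,x)=x.$$
Since $\Phi$ maps the unit ball into itself, $\|P(s,x)-x\|\le2s^2$. So $P$ is Fréchet differentiable at the origin, with derivative $(s,x)\mapsto x$. Elsewhere it is differentiable with invertible partial derivative in $x$. The origin is the only zero of $P$, hence a minimiser. Yet $S=\mathbb R\times\mathbb R_+\times\ell^2$ is convex and forces $\xi=0$, $\nu=0$.

Strict differentiability enters our proof only through Lemma 2.2. Theorem 3.1 therefore holds for every $P$ with a surjective Fréchet derivative at $x_0$ for which the conclusion of that lemma is valid.

## 4. OPTIMALITY CONDITIONS WITHOUT AN EQUALITY CONSTRAINT

When $P$ is absent, $X$ may be any topological vector space and contingent derivatives may be used.

**THEOREM 4.1.** *At a local weak minimiser of (CP) without the equality constraint,*
$$(0,-z_0)\notin DH(X)+M^\circ,\tag{4.1}$$
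*and the conclusion of Theorem 3.1(i) holds for every convex $B\subset DH(X)$. If $0\in B$, then $\zeta(z_0)=0$. If $B$ contains a point $(v,w)$ with $w\in-\operatorname{int}K$, then $\xi\ne0$.*

**PROOF:** Argue as for (3.1), taking $(t,u')$ from the second half of Lemma 2.1, and separate as in Theorem 3.1(i). If $0\in B$, then $\zeta(z_0)\ge0$, so $\zeta(z_0)=0$. If $\xi=0$, then $\zeta\neq0$, and $w\in-\operatorname{int}K$ would give $\zeta(w+z_0)<0$. □

Taking for $B$ a point, the set $D(F,G)(u)+M$, or the set $D(F,G)(X)+M$ gives Theorems 5.5 and 5.6 of [10]. Taking $E_1=\{0\}$ in (4.1) gives the necessity part of its Theorem 4.1. Theorems 5.5 and 5.7 of [10] also admit cones $K$ with empty interior, which are handled there by a nonzero $\zeta$ vanishing on $K$. Given such a $\zeta$, one of the pairs $(0,\pm\zeta)$ is a multiplier.

## 5. INVEX MAPS AND DUALITY

The sufficient conditions and Wolfe duals of [10] are direct consequences of the definition of invexity. We include their proofs, in essentially the original form, to complete the picture.

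Let $C$ be pointed, and let $\Omega$ be $\operatorname{int}C$ or $C\setminus\{0\}$, so that $\Omega+C\subset\Omega$. In Theorem 5.1 the spaces are arbitrary topological vector spaces, $K$ need not have interior points, and $P$ may be set-valued, with constraint $0\in P(x)$. A *Lagrangian* is a map
$$L(y,z,p)=y+\ell_1z+\ell_2p,$$
where $\ell_1:E_1\to E$ and $\ell_2:E_2\to E$ are linear and $\ell_1(K)\subset C$.

Let $\Lambda$ be a set-valued map from $X$ to $E\times E_1\times E_2$, and let $\eta:X\to X$. The map $(F,G,P)$ is *$\Lambda$-invex* at a point $(x,y,z,p)$ of its graph if
$$(F,G,P)(x')\subset(y,z,p)+\Lambda(\eta(x'))+(M\times\{0\})\quad\text{for all }x'\in X.$$

**THEOREM 5.1.** *Let $(F,G,P)$ be $\Lambda$-invex at $(x,y,z,p)$.*

(i) *Suppose that $(x,y,z)$ is feasible, that $p=0$, and that for each $d\in\Lambda(X)$ some Lagrangian satisfies $L(d)+\ell_1z\notin-\Omega$. Then no feasible triple has its value $y'$ in $y-\Omega$.*

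(ii) *Suppose that $X_0\subset X$ and that one Lagrangian satisfies $L(d)\notin-\Omega$ for all $d\in\Lambda(\eta(X_0))$. Then $L(y,z,p)-\Omega$ contains no value of $L$ on $(F,G,P)(X_0)$, and no value $y'$ of a feasible triple with $x'\in X_0$.*

**PROOF:** For each point $(x',y',z',p')$ of the graph, invexity gives $d\in\Lambda(\eta(x'))$ such that every Lagrangian satisfies
$$L(d)\in L(y',z',p')-L(y,z,p)-C.$$
For a feasible triple we also have $L(y',z',0)\in y'-C$. Hence a failure of (i) gives $L(d)+\ell_1z\in-\Omega$ for every $L$, and a failure of (ii) gives $L(d)\in-\Omega$. □

Part (i) contains Theorem 5.1 of [10] and the sufficiency part of its Theorem 4.1. Part (ii) is weak duality for the *Wolfe dual*, which maximises $L(y,z,p)$ over the data satisfying its hypotheses. This dual is *exact*, meaning that it shares a value with the primal problem, as soon as those data include a feasible triple with $x\in X_0$, $p=0$ and $\ell_1z=0$. This gives [10, Theorem 6.2]. It also gives Theorem 6.3 there, whose dual constraint has the stronger form $L(d)-c\notin-\Omega$ with $c\in C$.

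**COROLLARY 5.2.** *Assume all the hypotheses of Theorem 3.1, including those of* (ii) *and* (iii). *Let $(F,G,P)$ be $\Lambda$-invex at $(x_0,y_0,z_0,0)$ for $\Lambda(u)=A(u)\times\{Tu\}$. Then $(x_0,y_0,z_0)$ is a global weak minimiser, and the Wolfe dual with $\Omega=\operatorname{int}C$ and $X_0=X$ is exact.*

**PROOF:** Choose $e\in\operatorname{int}C$ with $\xi(e)=1$. As in [10, Lemma 5.4], put $\ell_1=\zeta(\cdot)e$ and $\ell_2=\nu(\cdot)e$. Then $\ell_1z_0=0$ and $\xi\circ L\ge0$ on $S=\Lambda(X)$, while $\xi<0$ on $-\operatorname{int}C$. Apply Theorem 5.1(ii). □

**REMARK 5.3.** Theorem 6.4 of [10] concerns a weak minimiser of the problem without $P$, at which $(F,G)$ is $D(F,G)$-invex. For a fixed $m\in M^\circ$ it uses
$$s(b)=\sup\{t\in\mathbb R:b\in h_0+tm+D(F,G)(\eta(X))+M\},$$
and counts as dual values all $y$ with $s(y,0)=\min s((F,G)(X))$. Invexity gives $s\ge0$ on $(F,G)(X)$, and (4.1) gives $s(y_0,z_0)\le s(y_0,0)\le0$. So $y_0$ is a common value, as asserted there.

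The accompanying weak duality assertion fails, however. For the problem of minimising $x$ subject to $x^2\le0$, with $\eta(x)=x$ and $m=(1,1)$, one finds $s(y,z)=z$. Every real number is then a dual value.
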